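\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{Density Evolution for Community Detection without Branching Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the formula of Saad and Nosratinia for the asymptotic residual error of belief propagation with two symmetric communities and finite-alphabet side information. Earlier proofs couple the labeled graph to a Poisson branching process and then approximate compound Poisson sums. We instead obtain the graph by deleting edges from an Erd\H{o}s--R\'enyi graph of twice the average degree that is independent of the labels. Conditioned on the larger graph, belief propagation runs locally on a fixed tree with independent labels, and the contribution of each edge is an exact posterior mean. The Gaussian recursion then follows from the ordinary central limit theorem. The side information may be asymmetric and may reveal some labels exactly.
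\end{abstract}

\section{Introduction}

Community detection asks for the hidden labels of the nodes of a graph, given its edges. Its standard benchmark in statistics, computer science and physics is the stochastic block model~\cite{HLL,DKMZ}; see~\cite{Abbe} for a survey. This paper considers the binary symmetric model in which each node also carries side information, namely a noisy observation of its own label.

When the degrees grow and the signal-to-noise ratio stays bounded, the error of belief propagation is governed by a scalar recursion. Mossel and Xu~\cite{MX} proved this for labels observed through a binary symmetric channel. Saad and Nosratinia~\cite[Theorem 1]{SN} extended it to any finite alphabet and based their extrinsic information transfer (EXIT) analysis on it. Some related works~\cite{Montanari,HWX,MX2,CLM,SM} treat a single community or two unequal communities, while others~\cite{ACGP,YP} study the uniqueness of the fixed point of belief propagation under symmetric side information.

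The proof in~\cite{SN}, together with the parts it takes from~\cite{MX}, has five stages. It couples the labeled neighborhood of a node to a two-type Poisson Galton--Watson tree, derives the likelihood recursion on that tree, expands the mean and variance of the messages, applies a Berry--Esseen bound for Poisson sums, and differentiates the resulting scalar map to show that it is monotone. The coupling goes back to Mossel, Neeman and Sly~\cite[Section 4.1]{MNS}, where it takes four auxiliary lemmas. One must control the growth of the neighborhood, its cycles, the balance of the unexplored labels, and the distance between binomial and Poisson laws. In a related model, Caltagirone, Lelarge and Miolane~\cite{CLM} use a plain central limit theorem in place of the Berry--Esseen bound. They keep the branching process and the expansions, and they let the size of the graph grow before the degree.

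We prove the full theorem of~\cite{SN} by a shorter route:
\begin{itemize}
\item There is no branching process, Poisson approximation, or coupling to a limiting tree. We condition on a \emph{base graph} that is independent of the labels, and one union bound gives all that we need to know about it.
\item The mean and variance of the messages are read off from one exact identity, and the central limit theorem is applied to a fixed number of bounded independent terms.
\item Monotonicity of the scalar map follows from Jensen's inequality, without differentiation.
\end{itemize}

The technical distinction of this paper is the use of the base graph. Each of its edges survives into the observed graph with probability $\frac12$, even when the label of one endpoint is known. A deleted edge therefore says nothing about that endpoint, and belief propagation is exactly right to assign it the value zero. As a result, an algorithm that never sees the base graph still computes exact posterior means after we condition on that graph, provided it is locally a tree.

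The other ingredients are known. A base graph carrying noisy parities is the censored block model~\cite{AM,ABBS}, and it is noted in~\cite{ACGP} that this model is free of the complications caused by non-edges. The moment identities for posterior means are the symmetry, or Nishimori, identities of coding theory~\cite{RU}, which appear in~\cite{MX,SN} as a change of measure. The principle that many weak observations act as one Gaussian observation is due to Le Cam~\cite{LeCam}. The monotonicity argument is the standard one for the mean square error of a Gaussian channel; see, e.g.,~\cite{GSV}. We are not aware of an earlier proof of density evolution for the block model that replaces the coupling by conditioning on a base graph.

\section{System Model}

There are $n$ nodes with independent labels $x_i$, uniform on $\{\pm1\}$. Given the labels, the graph $G$ contains each edge $ij$ independently, with probability $\frac an$ if $x_i=x_j$ and $\frac bn$ otherwise, where $a>b>0$. Node $i$ has side information $y_i$ in a finite alphabet, with
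\[
\Prob(y_i=u\mid x_i=\pm1)=\alpha_\pm(u).
\]
The distributions $\alpha_+$ and $\alpha_-$ are arbitrary and do not depend on $n$. Given the labels, $G,y_1,\dots,y_n$ are independent. The error of an estimator $\hat{\boldsymbol x}$ is
\[
p_{G,\boldsymbol y}(\hat{\boldsymbol x})\triangleq\frac1n\sum_{i=1}^n\Prob(\hat x_i\ne x_i).
\]

As in~\cite{SN}, we assume that $b\to\infty$, $\frac{a-b}{\sqrt b}\to\mu\in(0,\infty)$ and $a+b=n^{o(1)}$ as $n\to\infty$. Put $D\triangleq a+b$ and $\theta\triangleq\frac{a-b}{a+b}$. Since $a/b\to1$,
\begin{equation}\label{eq:regime}
D\to\infty,\qquad D=n^{o(1)},\qquad \frac{D\theta^2}{2}\to\frac{\mu^2}{4},\qquad \theta\to0 .
\end{equation}

Let $L_i\triangleq\frac12\log\frac{\alpha_+(y_i)}{\alpha_-(y_i)}$, and let $U_\pm$ have the law of $L_i$ given $x_i=\pm1$. These variables may be infinite, with $\tanh(\pm\infty)=\pm1$. Throughout, $Z$ is a standard Gaussian variable independent of everything else, $Q(z)\triangleq\Prob(Z>z)$, and $\Rightarrow$ denotes convergence in distribution.

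Belief propagation is shown in Table~\ref{tab:BP}.\footnote{This is the recursion analyzed in~\cite{SN}. The factor $\frac12$ in $F$ appears in Lemma 1 and in the proof of Theorem 1 there, although it is missing from the table of that paper. That table starts from zero messages, which become $L_i$ after one step. This shifts $t$ by one and does not affect the limit.} It uses the bounded function
\[
F(z)\triangleq\frac12\log\frac{ae^{2z}+b}{be^{2z}+a}=\artanh(\theta\tanh z).
\]

\begin{table}[t]
\caption{Belief propagation with $t\ge1$ iterations. $\mathcal N_i$ is the set of neighbors of $i$ in $G$.}
\label{tab:BP}
\centering
\normalsize
\begin{tabular}{|p{5in}|}
\hline
1: For every $i$ and $j\in\mathcal N_i$, start from $R^0_{i\to j}=L_i$.\\
2: For $r=1,\dots,t-1$, put $R^r_{i\to j}=L_i+\sum_{k\in\mathcal N_i\setminus\{j\}}F(R^{r-1}_{k\to i})$.\\
3: Form the beliefs $R^t_i=L_i+\sum_{k\in\mathcal N_i}F(R^{t-1}_{k\to i})$.\\
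4: Output $\hat{\boldsymbol x}_{BP^t}$, whose entry $i$ is $1$ if $R_i^t\ge0$ and $-1$ otherwise.\\
\hline
\end{tabular}
\end{table}

\section{Binary Symmetric Stochastic Block Model}

We use two textbook results.
\begin{itemize}
\item \emph{Chernoff bound}~\cite[Corollary 2.3]{JLR}. If $B$ is binomial with mean $\lambda$ and $0<\delta\le1$, then $\Prob(|B-\lambda|\ge\delta\lambda)\le2e^{-\delta^2\lambda/3}$.
\item \emph{Central limit theorem.} Let $S_n$ be a finite sum of independent variables, each bounded in absolute value by $\epsilon_n\to0$. If $\E[S_n]\to c$ and $\var(S_n)\to v$, then $S_n\Rightarrow c+\sqrt vZ$. This is Lindeberg's theorem~\cite[Theorem 27.2]{Billingsley} if $v>0$, and Chebyshev's inequality if $v=0$.
\end{itemize}

We also record what Bayes' rule says about a uniform label $x\in\{\pm1\}$. If an observation $O$ has likelihoods $f_\pm$, its log likelihood ratio (LLR) is $\Lambda=\frac12\log\frac{f_+(O)}{f_-(O)}$. The LLRs of observations that are independent given $x$ add up, and the posterior mean is $m\triangleq\E[x\mid O]=\tanh\Lambda$. For $s=\pm1$ and bounded $g$,
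\[
\E[g(m)\mid x=s]=\E[(1+sx)g(m)]=\E[(1+sm)g(m)].
\]
Since $\E[m]=\E[x]=0$, every posterior mean therefore satisfies
\begin{equation}\label{eq:bayes}
\E[m\mid x=s]=s\,\E[m^2],\qquad \E[m^2\mid x=s]=\E[m^2]+s\,\E[m^3].
\end{equation}

The proof rests on the following way of generating $G$.

\begin{Definition}\label{def:base}
The \emph{base graph} $H$ contains each pair of nodes independently with probability $D/n$. Each pair $jk$ also has an independent sign $\xi_{jk}\in\{\pm1\}$ with mean $\theta$. The graph $H$, the signs and $(\boldsymbol x,\boldsymbol y)$ are mutually independent. Put
\[
A_{jk}\triangleq\tfrac12(1+\xi_{jk}x_jx_k)\in\{0,1\},
\]
and let $G$ consist of the edges $jk$ of $H$ with $A_{jk}=1$.
\end{Definition}

Given $(\boldsymbol x,\boldsymbol y)$, the edges of $G$ are independent with probabilities $\frac Dn\cdot\frac{1\pm\theta}2$, which equal $\frac an$ and $\frac bn$. So this is exactly the block model as soon as $D\le n$. Conditioning on $H$ does not change the law of the labels, the side information or the signs.

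Now fix a finite rooted tree on some of the nodes, and let $\mathcal C_j$ be the set of children of $j$. Working up from the leaves, define
\begin{equation}\label{eq:tree}
\Gamma_j\triangleq L_j+\Phi_j,\qquad
\Phi_j\triangleq\sum_{k\in\mathcal C_j}A_{jk}F(\Gamma_k)=\sum_{k\in\mathcal C_j}\artanh W_k,
\end{equation}
where
\[
m_k\triangleq\tanh\Gamma_k,\qquad W_k\triangleq\theta A_{jk}m_k .
\]
Given $x_j$, the variables $y_j$ and $W_k$, $k\in\mathcal C_j$, are independent, because different children involve disjoint branches of the tree.

\begin{Lemma}\label{le:exact}
For every node $j$ of the tree and every $k\in\mathcal C_j$,
\[
\E[x_j\mid m_j]=m_j,\qquad \E[x_j\mid W_k]=W_k,\qquad \E[W_k^2]=\frac{\theta^2}2\E[m_k^2].
\]
\end{Lemma}

\begin{proof}
We use induction from the leaves. For $k\in\mathcal C_j$,
\begin{equation}\label{eq:keep}
\Prob(A_{jk}=1\mid x_j,m_k)\overset{(a)}=\frac{1+\theta x_j\E[x_k\mid m_k]}2\overset{(b)}=\frac{1+\theta x_jm_k}2,
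\end{equation}
where
\begin{itemize}
\item $(a)$ uses the independence of $\xi_{jk}$, $x_j$ and $(x_k,m_k)$,
\item $(b)$ is the induction hypothesis.
\end{itemize}
Averaging~\eqref{eq:keep} over $x_j$ gives $\Prob(A_{jk}=1\mid m_k)=\frac12$. This proves the third identity and, by Bayes' rule,
\[
\E[x_j\mid A_{jk}=1,\,m_k]=\theta m_k .
\]
Averaging~\eqref{eq:keep} instead over $m_k$, which has mean zero, shows that $A_{jk}$ is independent of $x_j$. Hence
\[
\E[x_j\mid A_{jk}=0]=0 .
\]
The last two displays say that $\E[x_j\mid A_{jk},W_k]=W_k$, which gives the second identity. Thus the LLR of the observation $W_k$ about $x_j$ is $\artanh W_k$. Since LLRs add, $\Gamma_j$ is the LLR of $(y_j,(W_k)_{k\in\mathcal C_j})$, and the first identity follows. This last step also covers the leaves, where $\mathcal C_j$ is empty.
\end{proof}

Call a rooted tree of depth $t$ \emph{nearly regular} if every node at depth less than $t$ has between $D-D^{2/3}$ and $D+D^{2/3}$ children. Let $H_i^t$ be the subgraph of $H$ induced by the ball of radius $t$ around $i$, rooted at $i$.

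\begin{Lemma}\label{le:base}
For fixed $t\ge1$, with probability $1-o(1)$ the graph $H_i^t$ is a nearly regular tree of depth $t$.
\end{Lemma}

\begin{proof}
If it is not, then $H$ contains a self-avoiding path from $i$, of some length $\ell\le2t$, whose last node either
\begin{itemize}
\item[(i)] is joined to an earlier node of the path by an extra edge, or
\item[(ii)] has a number of neighbors off the path that differs from $D$ by more than $D^{2/3}$.
\end{itemize}
Indeed, a tree that is not nearly regular gives (ii). If $H_i^t$ is not a tree, take an edge $uv$ outside a breadth-first spanning tree. Descend from $i$ to $u$, cross to $v$, and climb toward $i$, stopping just before the first node already visited. This gives (i).

The expected number of paths of length $\ell$ from $i$ is at most $D^\ell$. Given that a particular path is present, (i) has probability at most $2tD/n$. The count in (ii) is binomial with mean $(n-\ell-1)D/n=D-o(1)$, so for large $n$ the Chernoff bound gives (ii) probability at most $2e^{-D^{1/3}/4}$. By~\eqref{eq:regime}, the total probability is at most
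\[
(2t+1)D^{2t}\Big(\frac{2tD}n+2e^{-D^{1/3}/4}\Big)\to0 .\qedhere
\]
\end{proof}

We can now prove the theorem of Saad and Nosratinia.

\begin{Theorem}\label{th:main}
Let $h(\nu)\triangleq\E[\tanh(\nu+\sqrt\nu Z+U_+)]$, and let $\bar\nu$ be the smallest nonnegative solution of $\nu=\frac{\mu^2}4h(\nu)$. In the model of Section~II,
\begin{equation}\label{eq:main}
\lim_{t\to\infty}\lim_{n\to\infty}p_{G,\boldsymbol y}(\hat{\boldsymbol x}_{BP^t})
=\frac12\,\E\Big[Q\Big(\frac{\bar\nu+U_+}{\sqrt{\bar\nu}}\Big)\Big]
+\frac12\,\E\Big[Q\Big(\frac{\bar\nu-U_-}{\sqrt{\bar\nu}}\Big)\Big].
\end{equation}
Here $\bar\nu>0$ unless $\alpha_+=\alpha_-$, in which case the ratios $0/0$ are read as $0$.
\end{Theorem}

\begin{proof}
If $\alpha_+=\alpha_-$, then $U_\pm=0$, $\bar\nu=0$ and all beliefs vanish, so both sides equal $\frac12$. Assume from now on that $\alpha_+\ne\alpha_-$. Define $\nu_0=0$ and $\nu_{t+1}=\frac{\mu^2}4h(\nu_t)$.

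\begin{Lemma}\label{le:gauss}
Fix $t\ge0$ and $s=\pm1$. For each large $n$, take any nearly regular tree of depth $t$, and call its root $j$. Given $x_j=s$, we have $\Phi_j\Rightarrow s\nu_t+\sqrt{\nu_t}Z$.
\end{Lemma}

\begin{proof}
For $t=0$ both sides are zero. Assume the claim for $t$, and take trees of depth $t+1$. For each $n$, choose a child $k$ of the root. Its subtree is nearly regular of depth $t$, and $L_k$ and $\Phi_k$ are independent given $x_k$. By Lemma~\ref{le:exact}, \eqref{eq:bayes} and the induction hypothesis,
\[
\E[m_k^2]=\E[\tanh(L_k+\Phi_k)\mid x_k=1]\to h(\nu_t).
\]
The convergence is uniform over the children, since we may choose the worst child for each $n$. There are $(1+o(1))D$ children, so by Lemma~\ref{le:exact} and~\eqref{eq:regime},
\begin{equation}\label{eq:energy}
\sum_{k\in\mathcal C_j}\E[W_k^2]=\frac{\theta^2}2\sum_{k\in\mathcal C_j}\E[m_k^2]\to\frac{\mu^2}4h(\nu_t)=\nu_{t+1}.
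\end{equation}
Each $W_k$ is a posterior mean of $x_j$, and $|W_k|\le\theta$. Hence~\eqref{eq:bayes} gives
\[
\E[W_k\mid x_j=s]=s\,\E[W_k^2],\qquad \var(W_k\mid x_j=s)=\E[W_k^2]+O(\theta^3).
\]
Also $\artanh W_k=W_k+O(\theta^3)$. Summed over the children, these errors are $O(D\theta^3)=o(1)$. The $W_k$ are independent given $x_j$, so~\eqref{eq:energy} and the central limit theorem prove the claim for $t+1$.
\end{proof}

We return to the graph. Fix $t\ge1$, and condition on a base graph for which $H_i^t$ is a nearly regular tree of depth $t$. The edges of $G$ in this tree are those with $A_{jk}=1$, so the recursion of Table~\ref{tab:BP} toward $i$ is~\eqref{eq:tree}. Explicitly, a node $k$ at depth $r$ that is joined in $G$ to its parent $j$ sends $R^{t-r}_{k\to j}=\Gamma_k$, and $R_i^t=L_i+\Phi_i$. The convergence in Lemma~\ref{le:gauss} is uniform over these base graphs, since we may choose the worst one for each $n$. Averaging over $H$ with Lemma~\ref{le:base}, we obtain
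\begin{equation}\label{eq:law}
R_i^t\Rightarrow U_\pm\pm\nu_t+\sqrt{\nu_t}Z\qquad\text{given }x_i=\pm1,
\end{equation}
as random variables in $[-\infty,\infty]$. The last ingredient identifies the limit of $\nu_t$.

\begin{Lemma}\label{le:mono}
The function $h$ is continuous and nondecreasing on $[0,\infty)$, and $0<h\le1$.
\end{Lemma}

\begin{proof}
Continuity follows from bounded convergence, and $h\le1$ is clear. The Gaussian observation $Y_\nu\triangleq\nu x_1+\sqrt\nu Z$ is its own LLR. Hence $\E[x_1\mid y_1,Y_\nu]=\tanh(L_1+Y_\nu)$, and~\eqref{eq:bayes} gives
\[
h(\nu)=\E\big[\E[x_1\mid y_1,Y_\nu]^2\big].
\]
In particular, $h(0)=\E[\tanh^2L_1]>0$. For $\delta>0$, add an observation $Y'=\delta x_1+\sqrt\delta Z'$, where $Z'$ is an independent copy of $Z$. The LLR becomes $L_1+Y_\nu+Y'$, which has the law of $L_1+Y_{\nu+\delta}$. By Jensen's inequality,
\[
h(\nu+\delta)=\E\big[\E[x_1\mid y_1,Y_\nu,Y']^2\big]\ge h(\nu).\qedhere
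\]
\end{proof}

By Lemma~\ref{le:mono} and induction, $0=\nu_0<\nu_1\le\nu_2\le\dots\le\frac{\mu^2}4$, and no $\nu_t$ exceeds any fixed point of $\frac{\mu^2}4h$. By continuity the limit of $\nu_t$ is a fixed point, so it is $\bar\nu$, and $\bar\nu>0$. For $t\ge1$ the limit law in~\eqref{eq:law} has no atom at zero. All nodes have the same error probability, so
\begin{align*}
\lim_{n\to\infty}p_{G,\boldsymbol y}(\hat{\boldsymbol x}_{BP^t})
&=\frac12\Prob(U_++\nu_t+\sqrt{\nu_t}Z<0)+\frac12\Prob(U_--\nu_t+\sqrt{\nu_t}Z\ge0)\\
&=\frac12\,\E\Big[Q\Big(\frac{\nu_t+U_+}{\sqrt{\nu_t}}\Big)\Big]+\frac12\,\E\Big[Q\Big(\frac{\nu_t-U_-}{\sqrt{\nu_t}}\Big)\Big].
\end{align*}
Letting $t\to\infty$ gives~\eqref{eq:main}.
\end{proof}

\subsection{EXIT Analysis}

The EXIT charts of~\cite{SN} track the mutual information between a label and its belief. The lemmas above also give the limit of this quantity. Let $J(\nu)\triangleq I(x_1;y_1,Y_\nu)$.

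\begin{Corollary}
For fixed $t\ge1$, $I(x_i;R_i^t)\to J(\nu_t)$ as $n\to\infty$.
\end{Corollary}

\begin{proof}
If $\alpha_+=\alpha_-$, both sides vanish. Otherwise, let $\phi(m)$ be one minus the binary entropy of $\frac{1+m}2$. An observation with posterior mean $m$ carries $\E[\phi(m)]$ bits about a uniform label. Let $B$ be the indicator of the event in Lemma~\ref{le:base}. It is independent of $x_i$, and its entropy tends to zero. By Lemma~\ref{le:exact}, $\E[x_i\mid R_i^t,B=1]=\tanh R_i^t$. Therefore
\[
I(x_i;R_i^t)=I(x_i;R_i^t\mid B)+o(1)=\E[\phi(\tanh R_i^t)]+o(1).
\]
By~\eqref{eq:law}, the right side tends to $\E[\phi(\tanh(L_1+Y_{\nu_t}))]=J(\nu_t)$.
\end{proof}

Thus the input and output information of each iteration converge to a point of the curve $\nu\mapsto\big(J(\nu),J(\frac{\mu^2}4h(\nu))\big)$, which is the EXIT curve of~\cite{SN} for two symmetric communities.

\section{Conclusion}

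This paper derives the residual error of belief propagation for two symmetric communities with side information by conditioning on a base graph that is independent of the labels. The proof covers every finite-alphabet side information channel and the whole range $b\to\infty$, $a+b=n^{o(1)}$. Beyond elementary probability, it needs only the Chernoff bound and the central limit theorem. It does not give the rate of Gaussian approximation stated in an intermediate lemma of~\cite{SN}, which the theorem neither asserts nor requires.

\end{document}
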